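# A Dictatorship Theorem for Locating Facilities with Scarce Capacity in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of $m\ge2$ facilities whose total capacity $K$ is smaller than the number $n$ of agents, so that access is decided by a First-Come-First-Served game. On the line, with equal capacities and enough agents, deterministic absolutely truthful mechanisms are known to approach the optimal Social Welfare as $m$ grows. We show that this fails in every convex body of $\mathbb R^d$, $d\ge2$. If $n\ge3(15m+2d)^2K$, then on profiles in general position every deterministic absolutely truthful mechanism is determined by the at most $m$ agents who have a facility exactly at their position. No anonymity, continuity, unanimity or equilibrium stability is assumed. In the same range of $n$, it follows that anonymous mechanisms of this kind are constant on such profiles, so no percentile mechanism is absolutely truthful. It also follows that, on the cube $[0,1]^d$ with all capacities at least $4$, the best deterministic approximation ratio is exactly $2$, and is attained by ignoring the reports. Randomization removes the obstruction: for equal capacities, fixed $d$ and every $n>K$, a lottery over absolutely truthful mechanisms has ratio $1+O(m^{-1/(d^2+d)})$.

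**Keywords:** Facility Location, Mechanism Design, Scarce Resources, Dictatorship

## 1 Introduction

A planner who opens clinics, schools or shelters often cannot offer a place to everybody, and cannot decide who goes where. Aziz, Chan, Lee and Parkes [6] modelled this as a process in two stages. The agents report their positions and a mechanism locates the facility. The agents then compete for its places, and those who are closer arrive first.

Auricchio, Clough and Zhang [2] extended the model to $m\ge2$ facilities, where the second stage is a First-Come-First-Served (FCFS) game that may have many equilibria. They call a mechanism *absolutely truthful* if misreporting never pays, however the other agents play this game. On the line, with equal capacities and at least twice as many agents as places, they give an absolutely truthful percentile mechanism with approximation ratio below $1+\frac1{2m-1}$. The cost of truthfulness therefore vanishes as the number of facilities grows.

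Most facilities are built in a plane, and there the picture has remained incomplete. The best Equilibrium Stable percentile mechanism found in [2] for the square is the coordinate-wise median, whose ratio approaches $\sqrt2/(\sqrt2-1)\approx3.41$. This leaves open whether the loss is caused by the percentile mechanisms, by equilibrium stability, or by truthfulness itself. In this paper, we show that, when capacity is sufficiently scarce, absolute truthfulness alone prevents a deterministic mechanism from following the population.

### Our Contribution

Let the agents lie in a convex body of $\mathbb R^d$, and let $K$ be the total capacity. Our results on deterministic mechanisms assume that
$$m\ge2,\qquad d\ge2,\qquad n\ge3(15m+2d)^2K. \tag{1}$$
For fixed $m$ and $d$, the facilities may thus serve a small constant fraction of the agents. The capacities need not be equal.

First, we describe all deterministic absolutely truthful mechanisms on the profiles in general position. Call an agent an *occupant* if a facility is placed exactly at their position. There are at most $m$ occupants. We prove that all the other agents can change their reports simultaneously, to any other profile in general position, and no facility moves (Theorem 6). Conversely, this property rules out manipulations within that domain. In particular, an anonymous absolutely truthful mechanism is constant on the domain, and no percentile mechanism is absolutely truthful (Theorem 7).

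We then determine the optimal approximation ratio. If the body has diameter $\Delta$ and circumradius $R$, and every capacity is at least a constant that depends only on the body, the optimal ratio is $\Delta/(\Delta-R)$ (Theorem 8). It is attained by placing every facility at the center. For the cube, capacities of at least $4$ suffice and the ratio is $2$, for every $m$ and $d$ in (1).

Lastly, we show that the obstruction is specific to deterministic mechanisms. For every $n>K$, placing each facility at a random agent loses in expectation at most a fraction $4(k_{\max}/n)^{1/(d^2+d)}$ of the optimum, where $k_{\max}$ is the largest capacity (Theorem 9). This holds whichever equilibrium is played.

The impossibility comes from the priority rule. In the plane, an excluded agent may gain by pushing a facility sideways, even farther from themselves, because this lets them overtake a competitor. Exploiting this requires competitors in the right places. However, the competitors' positions are also their reports, so moving them may change the outcome arbitrarily. Our main tool, which rests on Arrow's theorem, is a way of freezing the outcome with a bounded number of agents placed in an arbitrarily small ball (Theorem 3). The remaining agents can then serve as competitors. Most of the subsequent work consists in removing the agents used for freezing.

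### Related Work

Truthful location on the line goes back to Moulin [13], and its approximation theory to Procaccia and Tennenholtz [14]. For one uncapacitated facility, higher dimensions still admit good mechanisms. Generalized coordinate-wise medians are truthful [12], and the coordinate-wise median is optimal among anonymous deterministic truthful mechanisms for the total distance [9, 11]. Percentile mechanisms extend it to several facilities [17]. Dictatorship theorems are known for unrestricted preferences [8, 15] and for networks with cycles [16], under assumptions on the range of the mechanism.

With capacities, one line of work lets the designer assign agents to facilities that can serve everybody [3, 5]. In that model, Walsh [18] shows that anonymity, Pareto optimality and truthfulness are incompatible in the plane, for two or more facilities of capacity at least three. For scarce capacity, [6] characterizes the dominant-strategy mechanisms for one facility on the line. That notion also quantifies over false reports of the other agents, which absolute truthfulness does not. A Bayesian analysis on the line is given in [4].

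The closest work is [2], from which we take the model and the definitions. Absolute truthfulness of percentile mechanisms is proved there on the line only, and Example 1 shows that it does not carry over to the plane. We know of no earlier characterization or lower bound for arbitrary absolutely truthful mechanisms when $d\ge2$.

We borrow three ideas. Deriving dictatorship from Arrow's theorem is due to Gibbard [8]. Viewing an outcome as a nearest point of an option set is classical, see [7]. Bounding a stable matching through the edges that cross the boundary of a cell follows Holroyd, Pemantle, Peres and Schramm [10].

## 2 Setting Statement

Let $X\subset\mathbb R^d$, $d\ge2$, be compact and convex, with nonempty interior $X^\circ$ and Euclidean diameter $\Delta$. We write $B(c,r)$ for the open ball with center $c$ and radius $r$. A *profile* is a vector $x\in X^n$ of agents' positions. The facilities have positive integer capacities $k_1,\dots,k_m$, with $K=\sum_jk_j<n$. A mechanism is a map $M:X^n\to X^m$. Mechanisms are deterministic unless stated otherwise.

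### 2.1 The First-Come-First-Served Game

Agent $\ell$ *precedes* agent $i$ at a point $p$ if $\|x_\ell-p\|<\|x_i-p\|$, or if these distances are equal and $\ell<i$. Given the facility locations $y\in X^m$, each agent $i$ chooses a facility $s_i\in[m]$. An agent who chooses $j$ is served if fewer than $k_j$ of the agents who choose $j$ precede them at $y_j$. The utility $u_i(x,y;s)$ is $\Delta-\|x_i-y_{s_i}\|$ if $i$ is served, and $0$ otherwise.

The set $NE(x,y)$ of pure Nash Equilibria is nonempty, by the greedy construction of [2, Theorem 1], which does not depend on the dimension. The Social Welfare $SW_\gamma(x,y)$ is the sum of the utilities in the equilibrium $\gamma$. We denote by $SW_{opt}(x)$ its supremum over $y\in X^m$ and $\gamma\in NE(x,y)$. Clearly $SW_{opt}(x)\le K\Delta$.

### 2.2 Truthfulness and Approximation

**Definition 1** ([2]). A mechanism $M$ is *absolutely truthful* if, for all $x$, $i$, $x_i'\in X$ and $s_{-i}\in[m]^{n-1}$,
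$$\max_{s_i}u_i\big(x,M(x);s_i,s_{-i}\big)\ \ge\ \max_{s_i}u_i\big(x,M(x_i',x_{-i});s_i,s_{-i}\big). \tag{2}$$
It is *Equilibrium Stable* (ES) if, for every $x$, all equilibria in $NE(x,M(x))$ have the same Social Welfare.

**Definition 2.** The *approximation ratio* of $M$ is
$$ar(M)=\sup_{x\in X^n}\frac{SW_{opt}(x)}{\max_{\gamma\in NE(x,M(x))}SW_\gamma(x,M(x))}.$$

For ES mechanisms this is the ratio of [2]. Other mechanisms are credited with their best equilibrium, so our lower bounds hold under any equilibrium selection. Our upper bounds hold in every equilibrium.

**Example 1.** Let $X=[0,1]^2$, $k_1=k_2=1$ and $x=((0,0),(1,0),(0.5,0.6))$. The coordinate-wise median places both facilities at $(0.5,0)$. If agents 1 and 2 choose different facilities, agent 3 cannot be served. By reporting $(1,0)$, agent 3 moves both facilities to $(1,0)$. Their distance grows from $0.6$ to $\sqrt{0.61}$, but they now precede agent 1 and obtain positive utility. Hence the median is not absolutely truthful.

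**Definition 3.** A profile is *generic*, or in general position, if all positions lie in $X^\circ$, any $d+1$ of them are affinely independent, and no $d+2$ of them lie on a sphere. Agent $i$ is an *occupant* of $x$ if $x_i=M_j(x)$ for some $j$.

Generic profiles form an open set of full measure. Their positions are distinct, so they have at most $m$ occupants. Starting from a generic profile, we can move any set of agents into any open subset of $X^\circ$ and remain generic, since each new point only has to avoid finitely many hyperplanes and spheres.

## 3 Absolutely Truthful Mechanisms in Dimension Two or More

Throughout this section, $M$ is absolutely truthful and (1) holds. We set
$$f=15m+2d.$$
A *group* is a set of agents with consecutive indices. We partition the agents, once and for all, into $3f^2$ groups of at least $K$ agents each, which we call *blocks*. Blocks are ordered by their indices.

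### 3.1 What a Misreport Cannot Do

A group $G$ is *stacked* at $z$ if all its members are at $z$. At any point, an agent outside $G$ then precedes either all members of $G$ or none of them, so we can speak of preceding $G$. A group stacked at $z$ is *covered* in the profile $x$ if $z\in X^\circ$ and, at every facility of $M(x)$, at least $K$ agents outside $G$ precede $G$.

The following result is the only place where we use (2) in the proof of Theorem 6.

**Theorem 1.** *Let $G$ be stacked at $z$ in $x$, let $x'$ differ from $x$ only on $G$, and write $y=M(x)$, $y'=M(x')$. Then*

*(i) $\min_j\|z-y_j'\|\ge\min_j\|z-y_j\|$.*

*If $G$ is covered in $x$, then moreover, for every $j$,*

*(ii) $\|z-y_j'\|\ge\|z-y_j\|$;*

*(iii) every agent outside $G$ who precedes $G$ at $y_j$ also precedes $G$ at $y_j'$, where precedence refers to the positions $x$.*

*Proof.* Suppose first that $G=\{i\}$. For (i), let $y_j'$ be a facility of $y'$ nearest to $z$, and let all other agents choose a facility different from $j$. The right side of (2) is at least $\Delta-\|z-y_j'\|$, and the left side is at most $\Delta-\min_h\|z-y_h\|$.

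Now let $i$ be covered, and let $\ell$ precede $i$ at $y_j$. Since $\sum_hk_h=K$, we can greedily choose disjoint sets $S_1,\dots,S_m$, with $\ell\in S_j$, such that $S_h$ consists of $k_h$ agents who precede $i$ at $y_h$. For $h\ne j$, let the members of $S_h$ choose $h$. Let the other agents outside $S_j$ choose facilities different from $j$. After a truthful report, $i$ can then be served only at $j$.

If the members of $S_j$ also avoid $j$, then (2) gives (ii). If they choose $j$, the left side of (2) is zero. As $z\in X^\circ$, we have $\|z-y_j'\|<\Delta$, so $i$ cannot be served at $y_j'$. Thus all of $S_j$ precedes $i$ at $y_j'$, which gives (iii).

For a general group, move its members one at a time. Each mover starts from $z$, so the inequalities can be chained. By (iii), an outside agent who precedes one mover at a facility also precedes the next one. Hence, if $G$ is covered, so is every mover. ∎

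**Remark 1** (Cages). Let $B(c,r)\subset X^\circ$. A *cage* for this ball consists of $2d$ blocks stacked at the points $c\pm(r/\sqrt d)e_t$, where $e_1,\dots,e_d$ is the standard basis. If a cage is present and no facility lies in $B(c,r)$, then every other group stacked in $B(c,r/(2d))$ is covered.

Indeed, let $s=\|p-c\|\ge r$. Some coordinate of $p-c$ has absolute value at least $s/\sqrt d$, so some point $v$ of the cage satisfies
$$\|p-v\|^2\le s^2-\frac{2rs}d+\frac{r^2}d\le s^2-\frac{rs}d<\Big(s-\frac r{2d}\Big)^2 .$$
The block at $v$ is therefore strictly closer to $p$ than any point of $B(c,r/(2d))$.

### 3.2 Freezing the Outcome

A *partial profile* $\sigma$ assigns positions to all the agents of some blocks, which need not be stacked. The other blocks are *free*. A *completion* of $\sigma$ is any profile that agrees with it. We call $\sigma$ *decisive* if $M$ takes the same value on all its completions, and we call this value the *outcome* of $\sigma$. Every extension of a decisive partial profile is decisive, with the same outcome.

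An open ball $U\subset X^\circ$ is *sheltered* for $\sigma$ if, in every completion, no facility lies in $U$ and every free block that is stacked in $U$ is covered. We show that one block in a sheltered ball confines a facility to a ray.

**Theorem 2.** *Let $\sigma$ have at least two free blocks, let $U$ be sheltered for $\sigma$, and fix $j$. For every $b$ in a dense subset of $U$, there is a ray $\Lambda_j(b)$ starting at $b$ that contains facility $j$ in every completion in which some free block is stacked at $b$.*

*Proof.* Let $C$ be the closure of the set of locations of facility $j$ over all completions. It is disjoint from $U$. For $a\in U$, let $p(a)$ be the location of facility $j$ when all free blocks are stacked at $a$. Any completion is reached from this one by moving the blocks one at a time. By Theorem 1(ii), $p(a)$ is thus a point of $C$ nearest to $a$.

We claim that, if $a,b\in U$ and $\|b-p(a)\|<\|a-p(a)\|$, then
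$$\|b-M_j(x)\|\le\|a-M_j(x)\| \tag{3}$$
for every completion $x$ in which a free block $G$ is stacked at $b$.

Start with $G$ at $b$ and all other free blocks at $a$. If one of these blocks preceded $G$ at facility $j$, moving $G$ to $a$ would contradict Theorem 1(iii). So $G$ precedes all of them. Now move them to their positions in $x$, in increasing order of index. After each move, by Theorem 1(iii), $G$ precedes the moved block, regarded as stacked at $a$, at the new location of facility $j$. It therefore also precedes the blocks still at $a$, whose indices are larger. The last move gives (3).

Call $b\in U$ *good* if it has a unique nearest point in $C$. Good points are dense. Indeed, let $b\ne a$ lie on the segment from $a$ to $p(a)$, and let $q\in C$ satisfy $\|b-q\|\le\|b-p(a)\|$. Then $\|a-q\|\le\|a-b\|+\|b-q\|\le\|a-p(a)\|$. Equality must hold throughout, so $q=p(a)$.

Let $b$ be good. By compactness, $p(a)\to p(b)$ as $a\to b$. Take $v$ with $\langle v,p(b)-b\rangle<0$ and put $a=b+tv$. For small $t>0$,
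$$\|a-p(a)\|^2-\|b-p(a)\|^2=-2t\langle v,p(a)-b\rangle+t^2\|v\|^2>0 .$$
Hence (3) holds. Squaring it, dividing by $t$ and letting $t\to0$, we get $\langle v,M_j(x)-b\rangle\le0$. As this is true for all such $v$, the vector $M_j(x)-b$ is a nonnegative multiple of $p(b)-b\neq0$. ∎

To produce a sheltered ball we use Arrow's theorem [1] in the following form. Consider a map from the strict rankings of three alternatives by a finite nonempty set of voters to weak orders of the alternatives. Suppose that the output comparison of each pair depends only on the voters' comparisons of that pair, and that unanimous strict comparisons are respected. Then the output always equals the ranking of one fixed voter.

**Theorem 3.** *Let $\sigma$ have at least $f$ free blocks, and let $B\subset X^\circ$ be an open ball. Then $\sigma$ can be made decisive by stacking at most $f$ free blocks at points of $B$.*

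*Proof.* **Step 1: emptying a ball.** Put $B_0=B$. For $j=1,\dots,m$, we stack at most $13$ blocks in $B_{j-1}$ and find an open ball $B_j\subset B_{j-1}$ that contains facility $j$ in no completion.

Take an equilateral triangle $p_1p_2p_3$ with the same center as $B_{j-1}$. Every point of $\mathbb R^d$ weakly ranks $p_1,p_2,p_3$ by distance. The reflections in the three hyperplanes that bisect the sides generate a group of order six. Let $Z\subset B_{j-1}$ be the orbit of a point whose ranking is strict. Then $Z$ has one point for each of the six strict rankings.

At each point of $Z$, stack one of the six first free blocks and one of the six last free blocks. Call the remaining free blocks *voters*. A voter stacked at a point of $Z$ is always covered, because the earlier block at that point precedes it everywhere. By stacking the voters on $Z$ and reading off the ranking of facility $j$, we obtain a map as in Arrow's theorem.

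We check its first hypothesis. Let $L$ be one of the three hyperplanes, and let a voter move from $a\in Z$ to a point $a'\in Z$ on the same side of $L$. Call the other side the far side, and let $\bar a\in Z$ be the mirror image of $a$. The earlier block at $\bar a$ precedes the voter exactly on the closed far half-space. The later block at $\bar a$ does so exactly on the open far half-space. By Theorem 1(iii), facility $j$ cannot leave either of these sets. The same holds for the reverse move from $a'$ to $a$. So the move does not change whether the facility is on the near side, on $L$, or on the far side. Any two voter profiles that agree on the corresponding pair are connected by such moves, which proves the hypothesis.

There are now two cases.

- For some $c\in Z$, facility $j$ is not at $c$ when all voters are at $c$. We then add no further block.
- For every $c\in Z$, facility $j$ is at $c$ when all voters are at $c$. Together with the first hypothesis, this shows that unanimous comparisons are respected, so some voter is a dictator. We stack it at a point $a\in Z$ and choose $c\in Z\setminus\{a\}$. When all other voters are at $c$, facility $j$ has the ranking of $a$, so it is not at $c$.

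In both cases, when all free blocks are at $c$, facility $j$ is at some distance $\delta>0$ from $c$. By Theorem 1(ii), its distance is at least $\delta$ in every completion. We take $B_j\subset B_{j-1}\cap B(c,\delta)$.

**Step 2: fixing the facilities.** No completion has a facility in $B_m$. Add a cage for $B_m$. By Remark 1, a smaller ball $U$ is sheltered, and at least $2m$ blocks are still free. For each $j$, Theorem 2 gives a point $b_j\in U$ with a ray $\Lambda_j(b_j)$. It also gives a point $b_j'\in U$, outside the line that contains this ray, with a ray $\Lambda_j(b_j')$. Stack one block at $b_j$ and one at $b_j'$. In every completion, facility $j$ lies on both rays, and they have at most one common point.

The partial profile is now decisive, and we have used at most $13m+2d+2m=f$ blocks. ∎

### 3.3 Comparing Frozen Outcomes

Next, we show that a frozen outcome does not depend on the agents who are not at a facility.

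**Theorem 4.** *Let $\sigma$ and $\tau$ be decisive, with outcomes $y$ and $y'$, and let at least $f^2+5f$ blocks be free in both. Suppose that, whenever $\sigma$ and $\tau$ assign different positions to an agent, the position in $\sigma$ is not a facility location of $y$. Then $y=y'$.*

*Proof.* By copying assignments from one partial profile to the other, we may always assume that they assign the same blocks. We prove two special cases, each under its own assumption on the number of free blocks, and then the general case.

**Case 1: one group.** Suppose that $\sigma$ and $\tau$ differ only on a group $G$, which $\sigma$ stacks at $z\notin\{y_1,\dots,y_m\}$, and that at least $2f$ blocks are free. Assume that $y_j\ne y_j'$ for some $j$. Let $\delta=\min_h\|z-y_h\|>0$. Choose a ball $B(w,r)\subset X^\circ\cap B(z,\delta)$ whose center is not on the line through $y_j$ and $y_j'$.

Modify $\sigma$ by stacking $G$ at $w$. By Theorem 1(i), no completion has a facility in $B(w,r)$. Add a cage for this ball, and then apply Theorem 3. We obtain a decisive partial profile $\sigma''$, with some outcome $y''$, in every completion of which $G$ is covered. At least one block is still free. From any completion of $\sigma''$, the group $G$ can obtain $y$ by moving to its position in $\sigma$, and $y'$ by moving to its positions in $\tau$.

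The vectors $y_j-w$ and $y_j'-w$ are linearly independent, and $y_j''\ne w$. So for some $p\in\{y_j,y_j'\}$ there is a vector $v$ with
$$\langle v,y_j''-w\rangle>0>\langle v,p-w\rangle .$$
Stack the free blocks at $w+tv$, with $t>0$ small. They precede $G$ at $y_j''$ but not at $p$. This contradicts Theorem 1(iii).

**Case 2: $t$ groups.** Suppose that all differences lie in $t$ disjoint groups, each stacked by $\sigma$ away from the facilities of $y$, and that at least $(t+2)f$ blocks are free. We use induction on $t$, the case $t=0$ being trivial.

Let $\sigma'$ be $\sigma$ with the first group moved to its positions in $\tau$. By Theorem 3, there is an assignment $\rho$ of at most $f$ free blocks such that $\sigma'\cup\rho$ is decisive. At least $(t+1)f$ blocks remain free. Case 1, applied to $\sigma\cup\rho$ and $\sigma'\cup\rho$, shows that the latter has outcome $y$. The induction hypothesis, applied to $\sigma'\cup\rho$ and $\tau\cup\rho$, gives $y=y'$.

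**General case.** Let $\sigma=\sigma_0,\sigma_1,\dots,\sigma_T=\tau$ be obtained by moving, one at a time, the agents on whom $\sigma$ and $\tau$ differ. Fix an open ball $B\subset X^\circ$ that contains no facility of $y$. For each $s$ separately, Theorem 3 gives an assignment $\rho_s$ of at most $f$ blocks, stacked in $B$, such that $\sigma_s\cup\rho_s$ is decisive.

The outcome of $\sigma_0\cup\rho_0$ is $y$. Suppose that $\sigma_s\cup\rho_s$ has outcome $y$. It differs from $\sigma_{s+1}\cup\rho_{s+1}$ on one agent and on at most $f$ stacked blocks, and it places none of these at a facility of $y$. At least $f^2+5f-2f=(f+3)f$ blocks are free in both. By Case 2 with $t\le f+1$, the outcome of $\sigma_{s+1}\cup\rho_{s+1}$ is $y$. Hence $\tau\cup\rho_T$ has outcome $y$, that is, $y'=y$. ∎

### 3.4 The Characterization

We now connect frozen outcomes with the value of $M$ on a given profile. For a set $H$ of blocks, $x|_H$ denotes the restriction of $x$ to the agents of $H$.

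**Theorem 5.** *For every generic $x$ there is a set $H(x)$ of at most $(2m+1)f$ blocks with the following property. If $H\supset H(x)$ consists of $f^2$ blocks, then every decisive extension of $x|_H$ by at most $f$ blocks has outcome $M(x)$.*

*Proof.* **Step 1: all these extensions have the same outcome.** Let $H_0=\emptyset$. For $r=1,\dots,2m+1$, let $\sigma_r$ be a decisive extension of $x|_{H_{r-1}}$ by at most $f$ blocks. Let $H_r$ be the set of blocks that it assigns, and let $y^{(r)}$ be its outcome. Put $H(x)=H_{2m+1}$.

Let $H$ be as in the statement, and let $\sigma$ be a decisive extension of $x|_H$ by at most $f$ blocks, with outcome $y$. The partial profiles $\sigma$ and $\sigma_r$ can assign different positions only in $H_r\setminus H_{r-1}$, where $\sigma$ agrees with $x$. At most $m$ positions of $x$ are facility locations of $y$, so at least $m+1$ of these disjoint sets contain no such agent. At least $2f^2-f\ge f^2+5f$ blocks are free in both. By Theorem 4, $y^{(r)}=y$ for at least $m+1$ of the $2m+1$ indices. Only one value can have this property, so $y$ depends neither on $H$ nor on $\sigma$.

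It remains to prove that $M(x)=y$. Fix $H$, and suppose that $p=M_j(x)\ne y_j$ for some $j$.

**Step 2: the agents of $H$ shelter a ball.** Call an agent of $H$ *remote* if, at every facility of $y$, at least $K+(d+1)(f+1)$ agents of $H$ precede them. Since $m\le K$, the number of agents of $H$ who are not remote is at most
$$m\big(K+(d+1)(f+1)\big)\le K\big(m+(d+1)(f+1)\big)\le f^2K-3 .$$
So there are three remote agents, and they are not collinear. Let $\ell$ be a remote agent whose position $c=x_\ell$ is not on the line through $p$ and $y_j$.

Choose $\eta>0$ such that $U=B(c,\eta)\subset X^\circ$ and, for every $q\in X$,
$$\big|\,\|x_i-q\|-\|c-q\|\,\big|\le\eta\quad\text{for at most } d+1\text{ agents } i. \tag{4}$$
Such an $\eta$ exists, since otherwise compactness would give $d+2$ agents at the same distance from a point. Let $P(q)$ be the set of agents $i$ of $H$ with $\|x_i-q\|<\|c-q\|-\eta$. At $q$, they precede every block stacked in $U$. By (4) and remoteness, $|P(y_h)|\ge K+(d+1)f$ for all $h$.

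Consider a completion of $x|_H$ in which $|P(q)|\ge K$ at every facility location $q$, and in which a free block is stacked at $b\in U$. This block is covered. Suppose that it moves, and that a facility goes from $q$ to $q'$. By Theorem 1(iii), every $i\in P(q)$ satisfies
$$\|x_i-q'\|\le\|b-q'\|<\|c-q'\|+\eta .$$
By (4), we get $|P(q')|\ge|P(q)|-(d+1)$.

By Theorem 3, we can make $x|_H$ decisive by an assignment $\rho$ of at most $f$ blocks stacked in $U$. By Step 1, the outcome is $y$. Every completion of $x|_H$ is reached from a completion of $x|_H\cup\rho$ by moving these blocks one at a time. Each move reduces each of the counts $|P(\cdot)|$ by at most $d+1$. So the counts remain at least $K$ throughout, and every mover is covered.

Thus, in every completion of $x|_H$, every facility location $q$ satisfies $|P(q)|\ge K$. In particular $P(q)\ne\emptyset$, so $q\notin U$. Hence $U$ is sheltered for $x|_H$.

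**Step 3: a profitable move.** Apply Theorem 2 to $x|_H$ and $U$. Since $\rho$ leaves some blocks free, for every $b\in U$ there is a completion with a block stacked at $b$ and outcome $y$. So every ray $\Lambda_j(b)$ passes through $y_j$. Write $e_b=(y_j-b)/\|y_j-b\|$.

Choose $v$ with $\langle v,y_j-c\rangle>0>\langle v,p-c\rangle$. For small $t>0$, the point $b=c-tv$ satisfies
$$\|b-c\|<\eta/2,\qquad \|b-p\|<\|c-p\|,\qquad \|c-b\|^2<\eta\,\langle c-b,e_b\rangle. \tag{5}$$
These conditions are open, so they also hold for some $b$ in the dense set of Theorem 2.

Modify $x$ by stacking at $b$ one block $G$ outside $H$. This block is covered. Facility $j$ lies on $\Lambda_j(b)$ and outside $U$, so it is at $q=b+se_b$ with $s\ge\eta/2$. By (5),
$$\|c-q\|^2-\|b-q\|^2=\|c-b\|^2-2s\langle c-b,e_b\rangle<0 ,$$
so $\ell$ precedes $G$ at $q$. When $G$ returns to its positions in $x$, the facility moves to $p$. By (5), $\ell$ does not precede $G$ at $p$. This contradicts Theorem 1(iii). ∎

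We can now prove the main result.

**Theorem 6.** *Assume (1), and let $M$ be a deterministic absolutely truthful mechanism. If $x$ and $x'$ are generic and $x_i'=x_i$ for every occupant $i$ of $x$, then $M(x')=M(x)$.*

*Conversely, every mechanism with this property satisfies (2) whenever $x$ and $(x_i',x_{-i})$ are both generic.*

*Proof.* Since $2(2m+1)f+m\le f^2$, there is a set $H$ of $f^2$ blocks that contains $H(x)$, $H(x')$ and the blocks of the occupants of $x$. By Theorem 3, extend $x|_H$ to a decisive $\sigma$ by stacking at most $f$ blocks in a ball that contains no facility of $M(x)$. Extend $x'|_H$ to a decisive $\tau$ by at most $f$ blocks. By Theorem 5, their outcomes are $M(x)$ and $M(x')$.

An agent whom $\sigma$ places at a facility of $M(x)$ is an occupant of $x$, and $\tau$ gives this agent the same position. At least $2f^2-2f\ge f^2+5f$ blocks are free in both. Theorem 4 gives $M(x)=M(x')$.

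For the converse, an agent who is not an occupant does not change the outcome. An occupant obtains the maximal utility $\Delta$ by choosing a facility at their own position, where nobody precedes them. ∎

A mechanism is *anonymous* if it is invariant under permutations of the reports.

**Theorem 7.** *Assume (1). Every anonymous absolutely truthful mechanism is constant on the generic profiles. In particular, no percentile mechanism on $[0,1]^d$ is absolutely truthful.*

*Proof.* Let $x$ and $x'$ be generic. Choose a profile $z$ whose points are in general position together with those of $x$, and also together with those of $x'$. Permute $z$ so that its occupants are disjoint from those of $x$. The profile that equals $x$ on the occupants of $x$, and $z$ elsewhere, is generic. By Theorem 6, its outcome equals both $M(x)$ and $M(z)$. In the same way, $M(x')=M(z)$.

A percentile mechanism takes each coordinate of each facility to be a fixed order statistic of that coordinate of the reports. It is anonymous, and it is not constant on the generic profiles. ∎

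**Remark 2.** Theorem 6 fails for $d=1$, where percentile mechanisms are absolutely truthful [2]. It also fails for $m=1$. Let $k_1=1$, and let the report of agent 3 decide whether the facility is placed at $x_1$ or at $x_2$. Agent 3 is never served. The selected agent is either served at distance zero or preceded everywhere by agent 1, and no other agent affects the outcome. This mechanism is absolutely truthful, yet it depends on an agent who is not an occupant.

## 4 The Best Approximation Ratio

### 4.1 Deterministic Mechanisms

Let $o\in X$ and $R<\Delta$ be the center and the radius of the smallest closed ball that contains $X$.

**Mechanism 1** (Center). Place every facility at $o$.

**Theorem 8.** *The Center mechanism is absolutely truthful and ES, and its approximation ratio is at most $\Delta/(\Delta-R)$. Under (1), every deterministic absolutely truthful mechanism $M$ satisfies the following.*

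*(i) For arbitrary capacities, $ar(M)\ge\dfrac{K\Delta}{K(\Delta-R)+mR}$.*

*(ii) There is a constant $\kappa$, depending only on $X$, such that $ar(M)\ge\dfrac{\Delta}{\Delta-R}$ if all capacities are at least $\kappa$.*

*For $X=[0,1]^d$ we can take $\kappa=4$, and the optimal ratio is then exactly $2$.*

*Proof.* A constant mechanism is absolutely truthful. Under the Center mechanism, a served agent obtains at least $\Delta-R>0$. In an equilibrium, therefore, every place is filled and no unserved agent is strictly closer to $o$ than a served one. So all equilibria have the same Social Welfare, which is at least $K(\Delta-R)$.

We turn to the lower bounds. The center of the smallest enclosing ball is a convex combination of finitely many points of $X$ at distance $R$ from it. Let $\pi$ be the corresponding probability distribution, whose mean is $o$, and put $\psi(p)=\mathbb E_{z\sim\pi}\|z-p\|$. By the Cauchy–Schwarz inequality,
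$$\psi(p)\ge\frac1R\,\mathbb E\langle z-p,z-o\rangle=R. \tag{6}$$

Fix a generic $x$, with outcome $y$ and set of occupants $D$, and fix a small $\eta>0$. For each $z$ in the support of $\pi$, choose a generic profile $x^z$ that agrees with $x$ on $D$ and has all other agents within distance $\eta$ of $z$. By Theorem 6, $M(x^z)=y$. Since $n-m\ge K$, placing every facility at $z$ shows that $SW_{opt}(x^z)\ge K(\Delta-\eta)$.

In any equilibrium of $(x^z,y)$, each $i\in D$ takes one place of a facility located at $x_i$. Every other place of a facility $j$, filled or not, contributes at most $\Delta-\|z-y_j\|+\eta$. The Social Welfare is thus at most
$$\sum_jk_j\big(\Delta-\|z-y_j\|+\eta\big)+\sum_{i\in D}\|z-x_i\| .$$
For $i\in D$, fix a facility $j(i)$ located at $x_i$. These facilities are distinct. Average over $z$ and apply (6) to the remaining facilities. We find a point $z$ for which every equilibrium has Social Welfare at most
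$$K(\Delta-R+\eta)+\sum_{i\in D}\Big[\psi(x_i)-k_{j(i)}\big(\psi(x_i)-R\big)\Big]. \tag{7}$$
Each bracket is at most $R$. Letting $\eta\to0$ gives (i).

Since $d\ge2$, some $c\in X$ lies off the line through $o$ and a support point of $\pi$. Then (6) is strict at $c$. Choose $\kappa$ with $\psi(c)<\kappa(\psi(c)-R)$, and take all the positions of $x$ close to $c$. If all capacities are at least $\kappa$, every bracket in (7) is negative. This gives (ii).

For the cube, $\Delta=\sqrt d=2R$. Let $\pi$ be uniform on $(0,\dots,0)$ and $(1,\dots,1)$, and let $c$ be a vertex with $\lfloor d/2\rfloor$ coordinates equal to one. Then
$$\frac{\psi(c)^2}{R^2}=1+\frac{2\sqrt{\lfloor d/2\rfloor\lceil d/2\rceil}}{d}\ge1+\frac{\sqrt8}3>\frac{16}9 .$$
So $3\psi(c)>4R$, and $\kappa=4$ works. ∎

For equal capacities of at least $4$ and $n$ as in (1), the optimal ratio is therefore below $1+\frac1{2m-1}$ on the segment and equal to $2$ on the square. Requiring equilibrium stability does not change the latter value.

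### 4.2 Randomized Mechanisms

Theorem 6 allows a mechanism to consult $m$ agents. This is of no use if they are known in advance, but it suffices if they are drawn at random.

**Mechanism 2** (Random Dictators). Draw $i_1,\dots,i_m$ independently and uniformly from $[n]$, and place facility $j$ at $x_{i_j}$.

We do not claim that this mechanism is ES. We bound instead the Social Welfare of all its equilibria.

**Theorem 9.** *Let $d\ge2$, $n>K$ and $\lambda=\max_jk_j/n$. For every draw, Mechanism 2 is absolutely truthful. For every profile, and every choice of an equilibrium for each draw,*
$$\mathbb E[SW]\ge K\Delta\big(1-4\lambda^{1/(d^2+d)}\big).$$
*For equal capacities $\lambda<1/m$. Hence, for fixed $d$, the ratio $SW_{opt}/\mathbb E[SW]$ is $1+O(m^{-1/(d^2+d)})$ as $m\to\infty$.*

*Proof.* Fix the draw and the strategies of the agents other than $i$. A misreport of $i$ moves only facilities that would otherwise be at $x_i$. An agent who precedes $i$ at $x_i$ shares this position and precedes $i$ everywhere. So if $i$ can be served by such a facility after the misreport, then $i$ can be served by it at distance zero after a truthful report. This proves (2).

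Rescale so that $\Delta=1$. Define the *length* of each of the $K$ places as the distance from its facility to the agent who fills it, or as $1$ if it is empty. Let $\beta(t)$ be the expected fraction of places longer than $t$, and let $I(t)=\int_0^t\beta$. Then $\mathbb E[SW]=K(1-I(1))$. The expected total length of the places of length at most $t$ is $K(I(t)-t\beta(t))$.

Fix $t\in(0,1)$. Take a grid of cubes of side $t/\sqrt d$, with a uniform random shift independent of the draw. At most $T=(3\sqrt d/t)^d$ cubes meet $X$. For a cube $Q$, let $n_Q$ be the number of agents and $Z_Q$ the total capacity located in $Q$. Let $c_Q$ be the number of agents of $Q$ who are served within distance $t$ by a facility outside $Q$.

If a facility in $Q$ has a place longer than $t$, then every agent of $Q$ is served within distance $t$, as otherwise they would switch to that facility. So $Q$ contains at most $(Z_Q-n_Q)^++c_Q$ places longer than $t$. The grid separates two points at distance $s$ with probability at most $ds/t$. Therefore
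$$\beta(t)\le\frac1K\,\mathbb E\sum_Q(Z_Q-n_Q)^++\frac dt\big(I(t)-t\beta(t)\big). \tag{8}$$

We claim that the first term is at most $\sqrt{2T\lambda}$. Fix the grid and let $p_Q=n_Q/n$. Cubes with $p_Q=0$ contribute nothing. The variable $Z_Q$ has mean $Kp_Q\le n_Q$ and variance at most $p_QKn\lambda$.

- If $n\le2K$, then $\mathbb E(Z_Q-n_Q)^+\le K\sqrt{2p_Q\lambda}$, and $\sum_Q\sqrt{p_Q}\le\sqrt T$.
- If $n>2K$, apply $(\xi-a)^+\le\xi^2/(4a)$ with $\xi=Z_Q-Kp_Q$ and $a=n_Q-Kp_Q\ge np_Q/2$. This gives $\mathbb E(Z_Q-n_Q)^+\le K\lambda/2$, so the first term is at most $\min\{1,T\lambda/2\}\le\sqrt{2T\lambda}$.

Put $t_0=3\sqrt d\,\lambda^{1/d}$ and $\alpha=d/(d+1)$. By (8), for almost every $t\in(0,1)$,
$$\big(t^{-\alpha}I(t)\big)'=t^{-\alpha}\Big(\beta(t)-\frac{\alpha I(t)}t\Big)\le\frac{\sqrt2}{d+1}\,t^{-\alpha}\Big(\frac{t_0}t\Big)^{d/2}.$$
If $t_0<1$, integrate from $t_0$ to $1$, using $I(t_0)\le t_0$ and $\alpha+\frac d2-1\ge\frac23$. We obtain $I(1)\le2t_0^{1/(d+1)}$, which also holds trivially if $t_0\ge1$. Since $3\sqrt d\le2^{d+1}$, the bound follows. ∎

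## 5 Conclusion and Future Works

We have shown that, for $m,d\ge2$ and $n\ge3(15m+2d)^2K$, a deterministic absolutely truthful mechanism responds on generic profiles only to the agents who stand at a facility. In this range, once the capacities exceed a constant that depends on the body, no such mechanism has a better approximation ratio than the one that ignores the reports. The asymptotic optimality obtained in [2] on the line can be recovered in higher dimensions by randomization.

Three questions remain open. The first is what happens when $n$ is close to $K$, since our proof needs many agents who can be excluded. The second is whether deterministic mechanisms can do better if truthfulness is required only along equilibria of the FCFS game, since Theorem 1 uses strategies outside equilibrium. The third concerns networks, where medians on trees suggest a richer class of mechanisms than the one found here.
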